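\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\lb}{\underline{\beta}}
\newcommand{\ub}{\overline{\beta}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\step}[1]{\par\medskip\noindent{\it Step #1)}\ }

\title{Stationary optimality at every level of risk aversion\\ and Cantor sets of discount factors}
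\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a finite Markov decision process with the discounted entropic criterion, we ask at which discount factors one stationary policy is optimal for every level of risk aversion. The set $\cB$ of these factors is closed in $(0,1)$. We prove that every compact subset of $(0,1)$ without isolated points equals $\cB$, up to an increasing homeomorphism, in a model with 84 states, two actions, state rewards in $\{-1,0,1\}$ and positive transition probabilities. With more actions the homeomorphism can be made arbitrarily close to the identity. All compact sets are obtained if isolated points may be enlarged to intervals. With rational data, $\cB$ can be nowhere dense and have measure arbitrarily close to one, and a similar nowhere dense set can govern the turnpike at a fixed discount factor. In contrast, if in every state different actions pay different immediate rewards, then the boundary of $\cB$ has only finitely many accumulation points.
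\end{abstract}

\section{Introduction}
Consider a Markov decision process (MDP) with finitely many states and actions, in which the $\beta$-discounted reward $Z$ is evaluated by $\frac1\gamma\ln\bE[e^{\gamma Z}]$. Negative values of $\gamma$ express risk aversion. Discounting reduces the stakes, so the decision at time $n$ is in effect taken with the parameter $\beta^n\gamma$, and optimal policies generally depend on time; see \cite{Jaq76,ChuSob,PitSte}. Jaquette \cite{Jaq73,Jaq76} showed that one stationary policy is optimal for all $\gamma<0$ close to zero. It follows that some optimal policy is stationary after finitely many steps. The least such number of steps is the turnpike $N(\beta,\gamma)$.

B\"auerle, Pitera and Stettner \cite{BPS} introduced the left endpoint $\gamma(\beta)$ of the largest interval $[\gamma(\beta),0]$ on which one stationary policy remains optimal. They proved that $\gamma(\cdot)$ is lower semicontinuous and is analytic near suitably regular points, and they exhibited a discontinuity. Their definition allows the value $-\infty$, and we ask where this value is taken. That is, we study
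\[
\cB:=\{\beta\in(0,1):\gamma(\beta)=-\infty\}.
\]
At these discount factors all risk-averse decision makers with exponential utility agree on one stationary policy, so the risk parameter need not be known. When all transition probabilities are positive, $\cB$ is also the set of discount factors at which the turnpike is bounded in $\gamma<0$; see Proposition~\ref{pr:turnpike}.

Lower semicontinuity implies that $\cB$ is closed in $(0,1)$, and we know of no other result on its shape. Related results suggest a finite union of intervals. In the risk-neutral problem, the discount factors at which a given stationary policy is optimal form such a union \cite{Bla,Sma}. On a finite horizon, the optimal entropic policy changes only finitely often as $\gamma$ varies; see \cite{Mar}. Under a non-degeneracy assumption, finitely many policies suffice on a compact rectangle of the $(\beta,\gamma)$-plane \cite[Section 4]{BPS}.

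We obtain three groups of results. First, this expectation is locally correct in two situations. One is when risk aversion is bounded. The other, away from finitely many discount factors, is when different actions always pay different immediate rewards. See Theorem~\ref{th:tame}.

Second, the expectation fails when rewards depend on the state only. Our main result, Theorem~\ref{th:main}, shows that every compact set $K\subset(0,1)$ without isolated points occurs as $\cB$, up to an increasing homeomorphism, with 84 states and two actions. For general compact $K$ the same holds after each isolated point is enlarged to an interval. Only the transition probabilities depend on $K$. They are all positive, so the mixing conditions of \cite{BPS} hold. In particular, $\cB$ can be a Cantor set, and $\gamma(\cdot)$ can have infinitely many discontinuities in a compact interval.

Third, irregular behaviour does not require irrational data. In a rational model with 39 states, $\cB$ can be nowhere dense and of measure arbitrarily close to one; see Theorem~\ref{th:rational}. At a fixed $\beta$, the turnpike can vanish for most $\gamma<0$ and yet reach its largest possible order, $\log_{1/\beta}|\gamma|$, in every window of fixed relative width; see Theorem~\ref{th:fixed}.

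The construction borrows several ideas. The log-periodic oscillation of series of the form $\sum_n z^ng(\beta^ns)$ goes back to Hardy \cite{Har}. Embedding a signed linear recursion in a stochastic matrix is a device of Turakainen \cite{Tur}; see also \cite{AAOW}. Ouaknine and Worrell \cite{OuaWor} encoded Diophantine approximation in the sign of a recurrent sequence. Storing infinitely many choices in a few real parameters is familiar from Boshernitzan's universal formulae \cite{Bos}. The new difficulty is that the phases of our oscillations depend on $\beta$ and on $\gamma$, and every point at which they coincide must be controlled.

Section~\ref{S:prelim} fixes the notation and Section~\ref{S:tame} treats the regular cases. Section~\ref{S:real} turns linear recursions into MDPs, and Section~\ref{S:large} analyses one such recursion at large risk aversion. The main theorem is proved in Section~\ref{S:main}, and Section~\ref{S:examples} contains the rational examples. A lemma on simultaneous approximation is deferred to Appendix~\ref{A:dioph}.

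\section{Preliminaries}\label{S:prelim}
We use the setting of \cite{BPS}. The state space $E$ and the action space $U$ are finite, $p_a(x,y)$ are the transition probabilities, and $c\colon E\times U\to\bR$ is the reward. For a policy $\pi$, $\beta\in(0,1)$ and $\gamma\neq0$, put
\[
J_\gamma(x,\pi;\beta):=\tfrac1\gamma\ln\bE^\pi_x\Big[\exp\Big(\gamma\sum_{n\ge0}\beta^nc(X_n,a_n)\Big)\Big],
\]
and let $J_0$ be the expected discounted reward. A decision rule $u\colon E\to U$ is identified with the stationary policy that it defines. We write $\Pi^*(\beta,\gamma)$ for the set of Markov policies that are optimal for every initial state, and set
\[
\gamma(\beta):=\inf\{r<0:\text{ some rule $u$ lies in $\Pi^*(\beta,\gamma)$ for all $\gamma\in[r,0]$}\}.
\]
The following facts are proved in \cite[Sections 2--4]{BPS}. The function $J_\gamma(x,\pi;\beta)$ is real analytic in $(\beta,\gamma)\in(0,1)\times\bR$ and non-decreasing in $\gamma$. For $\gamma\ne0$, the optimal value $w^\beta$ satisfies
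\begin{equation}\label{eq:Bellman}
w^\beta(x,\gamma)=\max_{a\in U}\Big[c(x,a)+\tfrac1\gamma\ln\sum_{y\in E}p_a(x,y)e^{\gamma\beta w^\beta(y,\beta\gamma)}\Big].
\end{equation}
A policy that uses, at each time $n$, maximisers for the parameter $\beta^n\gamma$ is optimal. Finally, $\gamma(\cdot)$ takes values in $[-\infty,0)$ and is lower semicontinuous.

Let $(a,u)$ denote the policy that takes action $a$ at time zero and then follows $u$, and put
\[
D_{u,x,a}(\beta,\gamma):=J_\gamma(x,u;\beta)-J_\gamma(x,(a,u);\beta).
\]

\begin{lemma}[One-step criterion]\label{le:one}
Fix $\beta\in(0,1)$, $\gamma\neq0$ and a rule $u$.
\begin{enumerate}
\item[a)] If $u\in\Pi^*(\beta,\gamma)$, then $D_{u,x,a}(\beta,\gamma)\ge0$ for all $x,a$. If $D_{u,x,a}(\beta,\beta^n\gamma)\ge0$ for all $x,a$ and $n\ge0$, then $u\in\Pi^*(\beta,\gamma)$.
\item[b)] Two rules that are both optimal on a set of risk parameters accumulating at zero have the same values for all risk parameters.
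\end{enumerate}
\end{lemma}

\begin{proof}
The first claim in a) is immediate. Under the hypothesis of the second, the value of $u$ solves \eqref{eq:Bellman} at every parameter $\beta^n\gamma$. The right-hand side of \eqref{eq:Bellman} is $\beta$-Lipschitz in $w^\beta(\cdot,\beta\gamma)$ for the supremum norm, so two bounded solutions on this grid coincide. Part b) is the identity theorem for analytic functions.
\end{proof}

Let $N(\beta,\gamma)$ be the least $n\ge0$ such that some policy in $\Pi^*(\beta,\gamma)$ is stationary from time $n$ on. Thus $N=0$ means that a stationary optimal policy exists.

\begin{proposition}[The set $\cB$ and the turnpike]\label{pr:turnpike}
Assume that all transition probabilities are positive. Fix $\beta$ and a rule $u$ that is optimal for all $\gamma<0$ close to zero. Then, for $\gamma<0$,
\begin{equation}\label{eq:N}
N(\beta,\gamma)=\min\{n\ge0:u\in\Pi^*(\beta,\beta^n\gamma)\}.
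\end{equation}
If $u\notin\Pi^*(\beta,\gamma)$, then $N(\beta,\beta^{-n}\gamma)=N(\beta,\gamma)+n$ for all $n\ge0$. Consequently, $\beta\in\cB$ if and only if $\sup_{\gamma<0}N(\beta,\gamma)<\infty$.
\end{proposition}

\begin{proof}
By positivity, the value of $(u_0,u_1,\ldots)$ at $\gamma$ is strictly increasing in each coordinate of the value of $(u_1,u_2,\ldots)$ at $\beta\gamma$. Hence, if the first policy is optimal at $\gamma$, the second is optimal at $\beta\gamma$.

Suppose that an optimal policy follows a rule $u'$ from time $n$ on. Then $u'$ is optimal at $\beta^j\gamma$ for all $j\ge n$. By Lemma~\ref{le:one}~b), so is $u$. Conversely, if $u$ is optimal at $\beta^n\gamma$, we may precede it by $n$ maximisers of \eqref{eq:Bellman}. This proves \eqref{eq:N}. The remaining claims follow, because the set of parameters at which $u$ is optimal is stable under multiplication by $\beta$.
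\end{proof}

\section{Bounded risk aversion and separated rewards}\label{S:tame}
For $R>0$ let $\cB_R:=\{\beta:\gamma(\beta)\le-R\}$, so that $\cB=\bigcap_R\cB_R$. In the next statement, a point counts as an interval.

\begin{theorem}[Regular cases]\label{th:tame}
Consider a finite MDP.
\begin{enumerate}
\item[a)] For every $R>0$ and every compact interval $I\subset(0,1)$, the set $\cB_R\cap I$ is a finite union of intervals.
\item[b)] Assume that $a\mapsto c(x,a)$ is injective for every $x$. Then there is a finite set $Z_0$ such that $\cB\cap I$ is a finite union of intervals for every compact interval $I\subset(0,1)\setminus Z_0$. In particular, the boundary of $\cB$ can accumulate only at $Z_0\cup\{0,1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part a). There are finitely many rules. By Lemma~\ref{le:one} and continuity, $\beta\in\cB_R$ if and only if, for some $u$, all functions $D_{u,x,a}(\beta,\cdot)$ are non-negative on $[-R,0]$. The set
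\[
\{(\beta,\gamma)\in I\times[-R,0]:D_{u,x,a}(\beta,\gamma)<0\}
\]
is semianalytic and relatively compact, so it has finitely many connected components \cite[Section 2]{BieMil}. Its projection to the $\beta$-axis is therefore a finite union of intervals, and a) follows.

Part b). As $\gamma\downarrow-\infty$, the value $J_\gamma(x,\pi;\beta)$ decreases to the essential infimum $\underline J(x,\pi;\beta)$ of the discounted reward. This is the least discounted reward of a path all of whose transitions have positive probability. It is continuous in $\beta$, so by Dini's theorem the convergence is uniform on compact intervals. Moreover,
\[
\underline J(x,(a,u);\beta)=c(x,a)+\beta\min\{\underline J(y,u;\beta):p_a(x,y)>0\},
\]
and for $a=u(x)$ the left-hand side is $\underline J(x,u;\beta)$.

Choose a minimising successor for each state and action. This shows that, at every $\beta$, the left-hand side agrees with one of finitely many rational functions, each equal to $c(x,a)$ at zero. Thus, for $a\ne u(x)$, the continuous function $\lim_{\gamma\to-\infty}D_{u,x,a}(\cdot,\gamma)$ agrees at every point with one of finitely many rational functions that do not vanish at zero. Let $Z_0$ be the set of all their zeros, for all $u,x,a$.

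If $I$ avoids $Z_0$, there is $R$ such that each $D_{u,x,a}$ with $a\neq u(x)$ has a constant non-zero sign on $I\times(-\infty,-R]$. Hence $\cB\cap I=\cB_R\cap I$, and a) applies.
\end{proof}

\section{From linear recursions to decision processes}\label{S:real}
Call an MDP \emph{ternary} if all its transition probabilities are positive and its reward depends only on the state and lies in $\{-1,0,1\}$. Put
\[
\tau(s):=\tanh(s/2),\qquad g(s):=\frac1{1+e^s}=\frac{1-\tau(s)}2.
\]
A \emph{system of dimension $d$} is a continuous function $Y\colon(0,1)\times\bR\to\bR^d$ such that
\begin{equation}\label{eq:system}
Y(\beta,s)=A(\tau(s))\,Y(\beta,\beta s)+b(\tau(s)),\qquad
A(\tau)=\begin{pmatrix}A'&0\\ A_*(\tau)&A''\end{pmatrix}.
\end{equation}
Here $A$ and $b$ are polynomials of degree at most two that do not depend on $\beta$. The blocks $A'$ and $A''$ are constant square matrices whose entries have modulus at most $1/(10d^2)$. A \emph{test} is a function $Q=w^\top Y+w_0$, with constant $w\in\bR^d$ and $w_0\in\bR$, that is positive on $(0,1)\times(-\infty,s_0]$ for some $s_0>0$. The test \emph{excludes} $\beta$ if $Q(\beta,s)<0$ for some $s$.

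\begin{proposition}[Realisation of tests]\label{pr:real}
Let $Y$ be a system of dimension $d$, let $l\ge2$, and let $\cQ$ be a non-empty family of at most $3(d+1)(l-1)$ tests. There are a ternary MDP with $3(d+1)$ states and $l$ actions, and a rule $u^\circ$, with the following properties.
\begin{enumerate}
\item[a)] For $\gamma\ne0$, we have $D_{u^\circ,x,a}(\beta,\gamma)\ge0$ for all $x,a$ if and only if $Q(\beta,-\beta^2\gamma)\ge0$ for all $Q\in\cQ$.
\item[b)] The rule $u^\circ$ is optimal for every real $\gamma\ge\gamma(\beta)$, and
\begin{equation}\label{eq:gamma}
\gamma(\beta)=-\beta^{-2}\inf\{s:Q(\beta,s)<0\text{ for some }Q\in\cQ\}.
\end{equation}
In particular, $\cB$ consists of the discount factors that no test in $\cQ$ excludes.
\end{enumerate}
If the coefficients of \eqref{eq:system} and of the tests are rational, the transition probabilities can be taken rational.
\end{proposition}

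\begin{proof}
The vector $Y(\beta,0)=(\mathrm{Id}-A(0))^{-1}b(0)$ does not depend on $\beta$. After subtracting it, we may assume that $Y(\beta,0)=0$ and $b(0)=0$. Next, multiply the two blocks of $Y$ by $\kappa$ and $\kappa^2$, where $\kappa>0$ is small and rational. Writing $A(\tau)=\sum_{j=0}^2A_j\tau^j$ and $b(\tau)=\sum_{j=0}^2b_j\tau^j$, we may then assume that all entries of $A_j$ and $b_j$ have modulus at most $1/(10d^2)$. Neither change affects the class of tests.

\step{1} We define the model. On $(-1,0,1)$ consider the signed measures
\[
\nu_0=(\tfrac14,\tfrac12,\tfrac14),\qquad \nu_1=(\tfrac14,0,-\tfrac14),\qquad \nu_2=(\tfrac14,-\tfrac12,\tfrac14).
\]
They satisfy $|\nu_j|\le\nu_0$ and $\sum_\xi\nu_j(\xi)e^{-s\xi}=\cosh^2(s/2)\,\tau(s)^j$. Let $e_1,\ldots,e_d$ be the unit vectors of $\bR^d$ and let $\mathbf 1$ be their sum. Put $e_0=e_0^*=-\mathbf1$, and $e_i^*=(d+1)e_i-\mathbf1$ for $i\ge1$. Then
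\begin{equation}\label{eq:frame}
\sum_{i=0}^de_i=\sum_{i=0}^de_i^*=0,\qquad\frac1{d+1}\sum_{i=0}^de_i^*e_i^\top=\mathrm{Id}.
\end{equation}
Take $E=\{0,\ldots,d\}\times\{-1,0,1\}$ and $U=\{0,\ldots,l-1\}$. The state $(i,\xi)$ pays $\xi$, and $u^\circ\equiv0$. For $x=(i,\xi)$ and $x'=(i',\xi')$ set
\[
p_0(x,x'):=\frac1{d+1}\Big[\nu_0(\xi')+\sum_{j=0}^2\nu_j(\xi')\,e_i^\top(A_je^*_{i'}+b_j)\Big].
\]
Each row sums to one, by \eqref{eq:frame} and $b_0=0$. The entries are positive, because $\|e_i\|_1\le d$ and $\|e^*_{i'}\|_1\le2d$ bound the modulus of the sum over $j$ by $\frac9{10}\nu_0(\xi')$.

Assign a test $Q=w^\top Y+w_0$ from $\cQ$ to each pair $(x,a)$ with $a\ne0$, using every test at least once. Set
\[
p_a(x,x'):=p_0(x,x')+\frac{\kappa'}{d+1}\,\nu_1(\xi')\,(w^\top e^*_{i'}+w_0).
\]
For small rational $\kappa'>0$, these are again positive transition probabilities.

\step{2} We compute the values. Fix $\beta$ and let
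\[
\Lambda_i(s):=\bE^{u^\circ}_{(i,\xi)}\Big[\exp\Big(-s\sum_{n\ge0}\beta^nc(X_{n+1})\Big)\Big],
\]
which does not depend on $\xi$. Then
\begin{equation}\label{eq:Lambda}
\Lambda_i(s)=\sum_{x'}p_0(x,x')e^{-s\xi'}\Lambda_{i'}(\beta s).
\end{equation}
Iteration shows that \eqref{eq:Lambda} has only one solution that tends to $1$ as $s\to0$. Put $M(s):=\prod_{n\ge0}\cosh^2(\beta^ns/2)$ and substitute $\Lambda_i(s)=M(s)(1+e_i^\top Y(\beta,s))$ in the right-hand side. We obtain
\[
\frac{M(s)}{d+1}\sum_{i'}\Big[1+e_i^\top\big(A(\tau(s))e^*_{i'}+b(\tau(s))\big)\Big]\Big[1+e_{i'}^\top Y(\beta,\beta s)\Big]
=M(s)\big(1+e_i^\top Y(\beta,s)\big),
\]
by \eqref{eq:frame} and \eqref{eq:system}. So this is the solution.

The same computation shows that replacing $p_0$ by $p_a$ in \eqref{eq:Lambda} adds $\kappa'M(s)\tau(s)Q(\beta,\beta s)$ to its right-hand side. Now $J_\gamma(x,u^\circ;\beta)=\xi+\frac1\gamma\ln\Lambda_i(-\beta\gamma)$, and $\tau(-\beta\gamma)/\gamma<0$. Hence $D_{u^\circ,x,a}(\beta,\gamma)$ has the sign of $Q(\beta,-\beta^2\gamma)$, which proves a).

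\step{3} Let $r\in[-\infty,0)$ be the right-hand side of \eqref{eq:gamma}. By a), Lemma~\ref{le:one}~a) and continuity, $u^\circ$ is optimal for all real $\gamma\ge r$. Suppose that some rule is optimal on $[r',0]$ with $r'<r$. By Lemma~\ref{le:one}~b), so is $u^\circ$. This contradicts a) and the definition of $r$.
\end{proof}

We shall need only one family of systems. For complex $z$ with $|z|<1$, put
\[
F_z(\beta,s):=\sum_{n\ge0}z^ng(\beta^ns).
\]
Suppressing the first argument, we have
\begin{align*}
F_z(s)&=g(s)+zF_z(\beta s),\\
F_z(s)^2&=g(s)^2+2g(s)zF_z(\beta s)+z^2F_z(\beta s)^2,\\
|F_z(s)|^2&=g(s)^2+2g(s)\re\big(zF_z(\beta s)\big)+|z|^2|F_z(\beta s)|^2.
\end{align*}
Let $0<\lambda\le10^{-4}$ and $m\in\{0,3\}$. Take $\alpha_0,\ldots,\alpha_m\in[0,\frac12]$ and put $z_j=\lambda e^{i\pi\alpha_j}$. By the identities above, the two blocks
\begin{equation}\label{eq:Y}
\begin{aligned}
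&\tau(s),\ \ \tau(s)^2,\ \ F_{-\lambda},\ \ F_{\lambda^2/4},\ \ \re F_{z_j},\ \ \im F_{z_j}&&(0\le j\le m),\\
&\tau(\beta s),\ \ \tau(\beta s)^2,\ \ F_{-\lambda}^2,\ \ \re(F_{z_j}^2),\ \ \im(F_{z_j}^2),\ \ |F_{z_j}|^2&&(0\le j\le m)
\end{aligned}
\end{equation}
form a system of dimension $12+5m$. It yields 39 states for $m=0$ and 84 states for $m=3$. Define
\[
f_\alpha:=\im\frac{F_{\lambda\omega}}{1+\omega},\qquad\omega=e^{i\pi\alpha}.
\]
Since $2(\im\zeta)^2=|\zeta|^2-\re(\zeta^2)$, each $f_{\alpha_j}^2$ is a linear combination of the functions \eqref{eq:Y}. From now on, $\alpha_0$ is fixed by
\[
e^{i\pi\alpha_0}=(3+4i)/5.
\]
The right-hand side is not an algebraic integer, so $\alpha_0$ is irrational.

\begin{lemma}[Excluding one interval]\label{le:disc}
For $0\le\beta'<\beta''\le1$, there are $y\in[0,\frac12]$ and $r\in(0,\frac14]$ such that the test
\begin{equation}\label{eq:disc}
Q(\beta,s)=\big(\tau(s)-\tfrac12\big)^2+\big(\tau(\beta s)-y\big)^2-r^2
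\end{equation}
excludes exactly the interval $(\beta',\beta'')$.
\end{lemma}

\begin{proof}
For $\beta\in[0,1]$, the curve $\Gamma_\beta=\{(\tau(s),\tau(\beta s)):s>0\}$ is a graph over $(0,1)$, and these graphs increase strictly with $\beta$. The vertical segment with abscissa $\frac12$ that joins $\Gamma_{\beta'}$ to $\Gamma_{\beta''}$ has length at most $\frac12$. It contains a point $(\frac12,y)$ at the same distance $r\in(0,\frac14]$ from both curves. The open disc with this centre and radius lies between the curves, and its closure meets both. The continuous function $(t_1,t_2)\mapsto\artanh t_2/\artanh t_1$, which equals $\beta$ on $\Gamma_\beta$, therefore maps the disc onto $(\beta',\beta'')$. Finally, $Q>0$ whenever $\tau(s)<\frac14$.
\end{proof}

\section{Large risk-aversion dynamics}\label{S:large}
For large $s$, the functions $F_{-\lambda}$ and $f_{\alpha_0}$ oscillate in $\ln s$. We shall see that their zero curves cross at points whose $\beta$-coordinates are dense in a prescribed interval. Subtracting a small term from the sum of their squares then excludes a short interval at each crossing. Adding three further squares will let us choose which crossings have this effect.

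Fix a compact interval $I\subset(0,1)$ of positive length, and put $L:=\ln(1/\lambda)$. Define
\[
\Omega:=\big\{(\beta,v):\beta\in I,\ \sqrt\beta\,L\le L+v\le L/\sqrt\beta\big\},\qquad\sigma(\beta,v):=\frac{L+v}{1-\beta}.
\]
For $\beta\in I$, every $s>0$ equals $\beta^{-n}\sigma(\beta,v)$ for some $n\in\bZ$ and $(\beta,v)\in\Omega$. For $\alpha\in[0,\frac12]$ and $\omega=e^{i\pi\alpha}$, define on $\Omega$
\[
q_k:=\lambda^k\frac{g(\beta^k\sigma)}{g(\sigma)},\qquad
S:=\sum_{k\in\bZ}(-1)^kq_k,\qquad
H_\alpha:=\frac1{1+\omega}\sum_{k\in\bZ}\omega^kq_k.
\]
The terms and their derivatives decay geometrically as $k\to\infty$ and doubly exponentially as $k\to-\infty$. So $S$ and $H_\alpha$ are smooth in all variables. They are also analytic in $v$, since the series converge locally uniformly for $\re\sigma>0$.

\begin{lemma}[Limit profiles]\label{le:profile}
For all sufficiently small $\lambda$, the following hold.
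\begin{enumerate}
\item[a)] The zero set of $S$ in $\Omega$ is the graph of a smooth function $v_0\colon I\to(-1,1)$, and $\partial_vS\neq0$ on this graph.
\item[b)] We have $H_\alpha=|H_\alpha|e^{i\pi\vartheta_\alpha}\ne0$, where $\vartheta_\alpha(\beta,v)$ is smooth in $(\alpha,\beta,v)$. For each $\beta\in I$, the function $\vartheta_{\alpha_0}(\beta,\cdot)$ is analytic and not constant.
\item[c)] The function $\phi(\alpha,\beta):=\vartheta_\alpha(\beta,v_0(\beta))$ satisfies $|\phi|\le\frac1{10}$, $|\partial_\alpha\phi|\le\frac1{10}$ and $\partial_\beta\phi(\alpha_0,\beta)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, $o(\cdot)$ refers to $\lambda\to0$ and is uniform in all other variables. The positive constants $C$ and $c_0$ depend only on $I$.

\step{1} Two terms dominate. For $t>0$, the ratio $g(\beta t)/g(t)$ lies between $\frac12e^{(1-\beta)t}$ and $e^{(1-\beta)t}$. Therefore
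\begin{equation}\label{eq:ratio}
\tfrac12e^{\beta^k(L+v)-L}\le q_{k+1}/q_k\le e^{\beta^k(L+v)-L}.
\end{equation}
On $\Omega$ this gives $q_{k+1}/q_k\le\lambda^{c_0}$ for $k\ge1$, and $q_k/q_{k+1}\le2\lambda^{c_0}$ for $k\le-1$. Also $q_0=1$ and $q_1=e^v(1+o(1))$. Using $\re\omega\ge0$, we obtain
\[
S=(1+o(1))-e^v(1+o(1)),\qquad H_\alpha=(1+o(1))\frac{1+\omega e^v}{1+\omega}.
\]
So $S$ has no zero with $|v|\ge1$. The argument of the last fraction lies in $[-\frac\pi4,\frac\pi4]$, and for $\alpha=\alpha_0$ it takes different values at $v=1$ and $v=-1$. This proves b).

\step{2} We now work on $I\times[-1,1]$, which lies in $\Omega$ for small $\lambda$. We have
\[
\ln q_k=-kL+(1-\beta^k)\sigma+\ln(1+e^{-\sigma})-\ln(1+e^{-\beta^k\sigma}).
\]
Hence, with errors that are small in the $C^1$ norm,
\begin{equation}\label{eq:q12}
\ln q_1=v+o(1),\qquad\ln q_2=-(1-\beta)L+(1+\beta)v+o(1).
\end{equation}
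For $k\ge3$, Step 1) gives $q_k\le q_2\lambda^{c_0(k-2)}$. For $k\le-1$, by \eqref{eq:ratio} and \eqref{eq:q12},
\[
q_k/q_{k+1}\le C\lambda^{(1-\beta)/\beta}\le C\lambda^{(1-\beta)^2}q_2.
\]
After decreasing $c_0$, we get $q_k\le q_2(C\lambda^{c_0})^{|k|}$ for $k\le-1$. Since $|(\ln g)'|\le1$, we also have $|\nabla\ln q_k|\le LC^{1+|k|}$ for all $k$. It follows that
\begin{equation}\label{eq:rest}
\sum_{k\ne0,1,2}\big(|k|q_k+|\nabla q_k|\big)=o(q_2).
\end{equation}
By \eqref{eq:q12} and \eqref{eq:rest}, $S=1-e^v+o(1)$ in the $C^1$ norm. This proves a), and shows that $v_0=o(1)$ and $v_0'=o(1)$.

\step{3} Put $\tilde H(\alpha,\beta):=H_\alpha(\beta,v_0(\beta))$. On the graph of $v_0$ we may add $\omega S/(1+\omega)=0$, so
\[
\tilde H=\sum_{k\in\bZ}\frac{\omega^k+(-1)^k\omega}{1+\omega}\,q_k.
\]
The coefficients for $k=0,1,2$ are $1,0,\omega$. The others are bounded, with $\alpha$-derivatives of order $|k|$. By \eqref{eq:q12} and \eqref{eq:rest},
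\[
\tilde H=1+o(1),\qquad\partial_\alpha\tilde H=o(1),\qquad\partial_\beta\tilde H=Lq_2(\omega+o(1)).
\]
Thus $\phi=o(1)$, $\partial_\alpha\phi=o(1)$ and $\pi\,\partial_\beta\phi(\alpha_0,\beta)=\im(\partial_\beta\tilde H/\tilde H)=Lq_2(\frac45+o(1))$.
\end{proof}

Fix a rational $\lambda\le10^{-4}$ for which Lemma~\ref{le:profile} holds and $I\times[-1,1]\subset\Omega$. From now on, constants may depend on $\lambda$. For $\bal=(\alpha_1,\ldots,\alpha_m)\in[0,\frac12]^m$ and $\eta\in(0,1]$, define
\begin{equation}\label{eq:P}
P:=F_{-\lambda}^2+\sum_{j=0}^mf_{\alpha_j}^2+g-\eta F_{\lambda^2/4},\qquad
P_n(\beta,v):=\frac{P(\beta,\beta^{-n}\sigma)}{\lambda^{2n}g(\sigma)^2}\quad(n\in\bZ).
\end{equation}
Given $n_0\ge1$, put $s_0:=\max_\Omega\beta^{-n_0}\sigma$, and call $\eta$ \emph{$n_0$-small} if $\eta<g(s_0)/2$. Since $0<F_{\lambda^2/4}<2$, we then have $P>0$ on $(0,1)\times(-\infty,s_0]$. In that case $P$ is a test, and $P_n>0$ on $\Omega$ for all $n\le n_0$ and all $\bal$.

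For large $n$ we use the identity
\[
F_z(\beta,\beta^{-n}\sigma)=z^n\sum_{k\ge-n}z^kg(\beta^k\sigma).
\]
The terms with $k<-n$ that are missing from this sum are doubly exponentially small in $n$, together with their derivatives. So is $g(\beta^{-n}\sigma)$. Hence, as $n\to\infty$,
\begin{equation}\label{eq:Pn}
P_n=S^2+\sum_{j=0}^m\Big(|H_{\alpha_j}|\sin\pi\big(n\alpha_j+\vartheta_{\alpha_j}\big)\Big)^2-\eta\,4^{-n}W+O(8^{-n})
\end{equation}
in the $C^2$ norm on $\Omega$, uniformly in $\bal$ and $\eta$. Here $W:=g(\sigma)^{-2}\sum_{k\in\bZ}(\lambda^2/4)^kg(\beta^k\sigma)$ is smooth and positive.

Let $\cT$ be the set of $n\ge1$ for which some $\beta_n\in I$ satisfies
\[
n\alpha_0+\phi(\alpha_0,\beta_n)\in\bZ.
\]
By Lemma~\ref{le:profile}~c), $\beta_n$ is unique. Since $\alpha_0$ is irrational, \emph{every subinterval of $I$ of positive length contains $\beta_n$ for infinitely many $n\in\cT$}. Write $\|\cdot\|$ for the distance to the nearest integer. For $n\in\cT$, put $\psi_n(\alpha):=n\alpha+\phi(\alpha,\beta_n)$ and
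\begin{equation}\label{eq:AI}
\begin{aligned}
\cA_n&:=\{\bal:\|\psi_n(\alpha_j)\|\le2^{-n}/n\text{ for all }1\le j\le m\},\\
\cI_n&:=\{\bal:\|\psi_n(\alpha_j)\|\ge n2^{-n}\text{ for some }1\le j\le m\}.
\end{aligned}
\end{equation}
These parameters will make the $n$th crossing active and inactive, respectively. For $n\notin\cT$, put $\cI_n:=[0,\frac12]^m$. If $m=0$ and $n\in\cT$, the condition $\bal\in\cA_n$ holds vacuously.

Finally, fix $\lb<\ub$ in the interior of $I$, and let
\[
G_n(\bal):=\big\{\beta\in[\lb,\ub]:P_n(\beta,v)<0\text{ for some $v$ with }(\beta,v)\in\Omega\big\}.
\]
The discount factors in $[\lb,\ub]$ that $P$ excludes are exactly those in $\bigcup_{n\in\bZ}G_n(\bal)$.

\begin{lemma}[The excluded intervals]\label{le:window}
There are constants $C_1$ and $n_1$, independent of $\bal$ and $\eta$, with the following properties.
\begin{enumerate}
\item[a)] If $n\ge n_1$ and $G_n(\bal)\ne\emptyset$, then $n\in\cT$, $\bal\notin\cI_n$, and $|\beta-\beta_n|\le C_12^{-n}$ for all $\beta\in G_n(\bal)$.
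\item[b)] Fix $\eta$ and a compact interval $I'\subset(\lb,\ub)$. Let $n\in\cT$ be sufficiently large, with $\beta_n\in I'$. Then, for all $\bal\in\cA_n$, the set $G_n(\bal)$ is an open interval containing $\beta_n$, and its endpoints are continuous on $\cA_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part a). Suppose that $P_n(\beta,v)\le0$ with $\beta\in[\lb,\ub]$. Then each squared function in \eqref{eq:Pn} is $O(2^{-n})$ at $(\beta,v)$. By Lemma~\ref{le:profile}~a) and compactness, $|v-v_0(\beta)|\le C|S|$ on $\Omega$. Since $|H_\alpha|$ is bounded below and $\vartheta_\alpha$ is smooth, we obtain
\[
|v-v_0(\beta)|=O(2^{-n}),\qquad\|n\alpha_j+\phi(\alpha_j,\beta)\|=O(2^{-n})\quad(0\le j\le m).
\]
The derivative $\partial_\beta\phi(\alpha_0,\cdot)$ has a positive lower bound on $I$, and $\beta$ stays away from the ends of $I$. For large $n$, the case $j=0$ therefore gives $n\in\cT$ and
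\begin{equation}\label{eq:local}
|\beta-\beta_n|\le C_12^{-n},\qquad|v-v_0(\beta_n)|\le C_12^{-n}.
\end{equation}
For $j\ge1$ we then get $\|\psi_n(\alpha_j)\|=O(2^{-n})$, which is less than $n2^{-n}$ for large $n$.

Part b). Let $\Omega_n$ be the closed square with centre $x_n=(\beta_n,v_0(\beta_n))$ and half-side $2C_12^{-n}$. For large $n$ it lies in $[\lb,\ub]\times[-1,1]$. Denote the squared functions in \eqref{eq:Pn} by $S,S_0,\ldots,S_m$. Their $C^2$ norms are bounded uniformly in $n$ and $\bal$. At $x_n$, both $S$ and $S_0$ vanish, and the others are $O(2^{-n}/n)$ because $\bal\in\cA_n$. Hence $P_n(x_n)<0$ for large $n$, and on $\Omega_n$
\[
\nabla^2P_n=2\,\nabla S\,\nabla S^\top+2\sum_{j=0}^m\nabla S_j\,\nabla S_j^\top+O(2^{-n}).
\]
Differentiating along the graph of $v_0$ shows that, at $x_n$,
\[
|\det(\nabla S,\nabla S_0)|=\pi\,|\partial_vS|\,|H_{\alpha_0}|\,\partial_\beta\phi(\alpha_0,\beta_n).
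\]
This is bounded away from zero. So $P_n$ is convex on $\Omega_n$ for large $n$.

The minimum of $P_n$ over the vertical section of $\Omega_n$ at $\beta$ is then convex in $\beta$, and it is continuous in $(\beta,\bal)$. It is negative at $\beta_n$. By \eqref{eq:local}, it is positive at $\beta_n\pm2C_12^{-n}$. It therefore has exactly one zero on each side of $\beta_n$, and both zeros depend continuously on $\bal$. By \eqref{eq:local} again, $G_n(\bal)$ is the open interval between them.
\end{proof}

\section{Prescribing the set of discount factors}\label{S:main}

\begin{theorem}[Universality of $\cB$]\label{th:main}
Let $K\subset(0,1)$ be compact and let $l\ge2$. There are a ternary MDP with $84$ states and $l$ actions, and a continuous non-decreasing surjection $h\colon[0,1]\to[0,1]$, such that
\[
\cB=h^{-1}(K)\qquad\text{and}\qquad\max_{\beta\in[0,1]}|h(\beta)-\beta|\le1/l.
\]
The fibre $h^{-1}(t)$ is a single point unless $t$ is an isolated point of $K$. In particular, $h$ is a homeomorphism if $K$ has no isolated points. Moreover, one and the same stationary policy is optimal for all $\beta\in\cB$ and all $\gamma\in\bR$.
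\end{theorem}

\begin{proof}
We apply Proposition~\ref{pr:real} to the system \eqref{eq:Y} with $m=3$, so the last claim will hold for $u^\circ$. If $K$ is empty, a test from Lemma~\ref{le:disc} that excludes $(0,1)$ suffices. Assume that $K\ne\emptyset$. The argument has four steps.

\step{1} We remove the isolated points. If $K$ has any, let $\nu$ be a purely atomic probability measure whose atoms are exactly these points. Let $h_0$ be the quantile function of $(1-\frac1{2l})\mathrm{Leb}+\frac1{2l}\nu$ on $[0,1]$. It is a continuous non-decreasing surjection within $\frac1{2l}$ of the identity. Its non-trivial fibres lie exactly over the atoms of $\nu$. Hence $h_0^{-1}(K)$ is a compact subset of $(0,1)$ without isolated points. It therefore suffices to assume that $K$ has no isolated points and to construct a homeomorphism $h$ within $\frac1{2l}$ of the identity.

\step{2} We choose the tests. Put $\lb=\min K$ and $\ub=\max K$, and choose $I$ and $\lambda$ as in Section~\ref{S:large}. The components of $[\lb,\ub]\setminus K$ will be called gaps. Their closures are pairwise disjoint and lie in $(\lb,\ub)$.

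Consider the family that consists of the closures of the gaps, of $\{\lb\}$ and $\{\ub\}$, and of the singletons $\{t\}$ for all rational $t\in(\lb,\ub)$ that lie in no closed gap. Its members are disjoint compact intervals, and their union is dense in $[\lb,\ub]$. Between any two members there is a third. Enumerate them as $T_1,T_2,\ldots$, so that $T_1,\ldots,T_r$ are $\{\lb\}$, $\{\ub\}$ and the members that contain a multiple of $\frac1{2l}$.

By Lemma~\ref{le:disc}, there are tests that exclude $(0,\lb)$, $(\ub,1)$, and the interior of each non-degenerate $T_i$ with $i\le r$. We add the test $P$ from \eqref{eq:P}. This makes at most $2l+2\le84(l-1)$ tests. By Lemma~\ref{le:profile}~c), the functions $\psi_n$ satisfy the hypothesis of Lemma~\ref{le:select}. By part a) of that lemma, we can fix $n_0\ge n_1$ such that $\bigcap_{k>n_0}\cI_k$ has positive measure. Fix an $n_0$-small $\eta$. It remains to choose $\bal$.

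\step{3} We construct, for $j\ge r$, strictly increasing integers $N_j$ and decreasing sets $V_j\subset[0,\frac12]^3$, each a finite union of closed boxes. We also construct compact intervals $M_1(\bal),\ldots,M_j(\bal)$ whose endpoints are continuous on $V_j$. They will have the following properties.
\begin{enumerate}
\item[(i)] The set $V_j\cap\bigcap_{k>N_j}\cI_k$ has positive measure.
\item[(ii)] For $\bal\in V_j$, the intervals $M_i(\bal)$, $i\le j$, are disjoint and ordered in the same way as the $T_i$. Each is a single point exactly when $T_i$ is.
\item[(iii)] For $\bal\in V_j$, the union of the sets $G_k(\bal)$, $k\le N_j$, is the union of the interiors of the intervals $M_i(\bal)$, $r<i\le j$.
\end{enumerate}
Start with $N_r=n_0$, $V_r=[0,\frac12]^3$, and $M_i=T_i$ for $i\le r$.

Suppose that stage $j$ is complete. The interval $T_{j+1}$ lies between two neighbours $T_i$ and $T_{i'}$ among $T_1,\ldots,T_j$. Let $\Delta(\bal)$ be the open middle third of the interval that separates $M_i(\bal)$ from $M_{i'}(\bal)$. On the compact set $V_j$, its endpoints are uniformly continuous and its length has a positive lower bound. Cut $V_j$ by a fine grid, and keep a closed piece $V$ for which (i) still holds. If the grid is fine enough, there is a compact interval $I'$ of positive length, a fixed neighbourhood of which lies in $\Delta(\bal)$ for all $\bal\in V$.

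If $T_{j+1}$ is a point, let $M_{j+1}$ be a point of $I'$. Put $N_{j+1}=N_j+1$ and $V_{j+1}=V\cap\cI_{N_{j+1}}$.

Otherwise, choose a large $n\in\cT$ with $n>N_j$ and $\beta_n\in I'$, and put
\[
N_{j+1}=n,\qquad V_{j+1}=V\cap\cA_n\cap\bigcap_{N_j<k<n}\cI_k,\qquad M_{j+1}(\bal)=\overline{G_n(\bal)}.
\]
For sufficiently large $n$, Lemma~\ref{le:select}~b) gives (i). By Lemma~\ref{le:window}, $G_n(\bal)$ is a non-empty open interval with continuous endpoints, and its closure lies in $\Delta(\bal)$.

In both cases $M_{j+1}(\bal)\subset\Delta(\bal)$, which gives (ii). Property (iii) follows from Lemma~\ref{le:window}~a).

\step{4} By compactness, there is $\bal\in\bigcap_jV_j$. Fix it and write $M_i=M_i(\bal)$. By (iii) and Proposition~\ref{pr:real},
\[
\cB=[\lb,\ub]\setminus\bigcup_i\operatorname{int}M_i,\qquad\text{while}\qquad K=[\lb,\ub]\setminus\bigcup_i\operatorname{int}T_i.
\]
Each of the finitely many intervals that separate $M_1,\ldots,M_j$ is split at a later stage, and each resulting piece has at most two thirds of its length. Hence $\bigcup_iM_i$ is dense in $[\lb,\ub]$.

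Map each $M_i$ onto $T_i$ by the increasing affine map. This defines an increasing bijection between two dense subsets of $[\lb,\ub]$, so it extends to a homeomorphism $h$ of this interval. Extend $h$ by the identity to $[0,1]$. Then $\cB=h^{-1}(K)$. Finally, $h$ fixes every multiple of $\frac1{2l}$, so it is within $\frac1{2l}$ of the identity.
\end{proof}

\begin{corollary}[Cantor sets and infinitely many jumps]\label{co:cantor}
There is a ternary MDP with $84$ states and two actions for which $\cB$ is a Cantor set and $\gamma(\cdot)$ is discontinuous at both ends of every gap of $\cB$.
\end{corollary}

\begin{proof}
Take for $K$ a Cantor set. Each gap of $\cB$ is either a single set $G_n(\bal)$ or the interval excluded by a single test \eqref{eq:disc}. In both cases its points are excluded at bounded values of $s$. By \eqref{eq:gamma}, $\gamma(\cdot)$ is bounded on the gap. It equals $-\infty$ at the two ends.
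\end{proof}

\begin{remark}[Scope of the theorem]
The models of Theorem~\ref{th:main} are as regular as possible near $\gamma=0$. By \eqref{eq:gamma}, the rule $u^\circ$ is optimal on a whole strip $(0,1)\times[-s_0,\infty)$ with $s_0>0$. They are not generic, since an arbitrarily small change of the rewards brings them under Theorem~\ref{th:tame}~b). We do not know whether $h$ can always be taken to be the identity, or a homeomorphism when $K$ has isolated points.
\end{remark}

\section{Examples with rational data}\label{S:examples}
The parameter $\bal$ in the last section was obtained as a limit. We now take $m=0$, so that the system \eqref{eq:Y} and the function $f_{\alpha_0}^2$ have rational coefficients.

\subsection{A nowhere dense set of almost full measure}

\begin{theorem}\label{th:rational}
For every $\varepsilon>0$, there is a ternary MDP with $39$ states, two actions and rational transition probabilities, for which $\cB$ is compact, nowhere dense, and of Lebesgue measure greater than $1-\varepsilon$. One and the same stationary policy is optimal on $\cB\times\bR$, whereas $\sup_{\gamma<0}N(\beta,\gamma)=\infty$ for all $\beta$ in the open dense set $(0,1)\setminus\cB$.
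\end{theorem}

\begin{proof}
Take the two tests \eqref{eq:disc} with $y=0$ and $y=\frac12$, and with a small rational $r$. Each excludes the image of an open half-disc under the map $(t_1,t_2)\mapsto\artanh t_2/\artanh t_1$. These images are intervals $(0,\lb)$ and $(\ub,1)$, and they shrink as $r\to0$. Fix $r$ such that $\ub-\lb>\max\{0,1-\varepsilon/2\}$.

Choose $I$ and $\lambda$ as in Section~\ref{S:large}. Take $n_0\ge n_1$ with $2C_12^{-n_0}<\varepsilon/2$, and a rational $n_0$-small $\eta$. Apply Proposition~\ref{pr:real} to the two tests above and to $P$. Then $\cB=[\lb,\ub]\setminus\bigcup_{n>n_0}G_n$. By Lemma~\ref{le:window}~a), the union has measure less than $\varepsilon/2$. By Lemma~\ref{le:window}~b), every open subinterval of $(\lb,\ub)$ contains a point $\beta_n\in G_n$. So the closed set $\cB$ is nowhere dense. The remaining claims follow from Propositions~\ref{pr:real} and~\ref{pr:turnpike}.
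\end{proof}

\subsection{The turnpike at a fixed discount factor}
The function $N(\beta,\cdot)$ has finitely many jumps on each compact interval \cite[Section 4]{BPS}. Since $\gamma(\beta)<0$, it is at most $\log_{1/\beta}|\gamma|+O(1)$ as $\gamma\to-\infty$. The next example shows how it can alternate between zero and this upper bound.

\begin{theorem}\label{th:fixed}
Let $\beta\in(0,1)$ and $\varepsilon>0$. There are a ternary MDP with $39$ states, two actions and rational transition probabilities, and a relatively closed, nowhere dense set $\Sigma=\beta\Sigma\subset(-\infty,0)$, with the following properties.
\begin{enumerate}
\item[a)] We have $N(\beta,\gamma)=0$ for all $\gamma\in\Sigma$. The set $\Sigma$ fills a proportion at least $1-\varepsilon$ of each interval $[-\beta^{n},-\beta^{n+1}]$, $n\in\bZ$.
\item[b)] For every $\delta>0$ there is $C_\delta$ such that, for all $\gamma<0$,
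\[
\max_{(1+\delta)\gamma\le\gamma'\le\gamma}N(\beta,\gamma')\ge\log_{1/\beta}|\gamma|-C_\delta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $I\ni\beta$ and $\lambda$ as in Section~\ref{S:large}. Apply Proposition~\ref{pr:real} to the single test
\[
P:=f_{\alpha_0}^2+g-\eta F_{\lambda^2/4},
\]
where $\eta$ is rational and $n_0$-small. Formula \eqref{eq:Pn} holds for this test with the term $S^2$ omitted. Put
\[
\Sigma:=\{\gamma<0:P(\beta,-\beta^j\gamma)\ge0\text{ for all }j\in\bZ\}.
\]
This set is relatively closed and invariant. By Lemma~\ref{le:one}, $u^\circ$ is optimal on it. We have $-\sigma(\beta,v)\notin\Sigma$ exactly when $P_n(\beta,v)<0$ for some $n>n_0$.

Write $\vartheta=\vartheta_{\alpha_0}(\beta,\cdot)$. If $P_n(\beta,v)<0$, then $\|n\alpha_0+\vartheta(v)\|=O(2^{-n})$, uniformly in $\eta$. The function $\vartheta$ is analytic and not constant on a compact interval. Hence there is $\kappa>0$ such that the preimage of any interval of length $t$ has measure $O(t^\kappa)$. The set of $v$ with $-\sigma(\beta,v)\notin\Sigma$ therefore has measure $O(2^{-\kappa n_0})$. Taking $n_0$ large and using invariance, we get a).

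Since $\alpha_0$ is irrational, every open interval of values of $v$ contains, for arbitrarily large $n$, a point with $n\alpha_0+\vartheta(v)\in\bZ$. For large $n$, \eqref{eq:Pn} gives $P_n<0$ at that point. So $\Sigma$ is nowhere dense.

Given $\delta$, we can therefore choose finitely many orbits $\{\beta^j\gamma_i:j\in\bZ\}$ in $(-\infty,0)\setminus\Sigma$ whose union meets every interval $[(1+\delta)\gamma,\gamma]$. Each orbit contains a parameter at which $u^\circ$ is not optimal. By Proposition~\ref{pr:turnpike}, the difference $N(\beta,\gamma')-\log_{1/\beta}|\gamma'|$ is bounded below on each of these orbits. This proves b).
\end{proof}

\appendix
\section{A lemma on simultaneous approximation}\label{A:dioph}
This lemma allows one late crossing to be activated while all others keep their status.

\begin{lemma}\label{le:select}
Let $\cT$ be a set of positive integers. For $n\in\cT$, let $\psi_n\in C^1[0,\frac12]$ satisfy $|\psi_n'-n|\le\frac1{10}$. Define $\cA_n,\cI_n\subset[0,\frac12]^3$ by \eqref{eq:AI} with $m=3$, and put $\cI_n=[0,\frac12]^3$ for $n\notin\cT$. These sets are finite unions of closed boxes, and the following hold.
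\begin{enumerate}
\item[a)] The set $\bigcap_{k>n_0}\cI_k$ has positive measure for all large $n_0$.
\item[b)] Let $V$ be a finite union of closed boxes, and let $n_0$ be such that $V\cap\bigcap_{k>n_0}\cI_k$ has positive measure. Then so does $V\cap\cA_n\cap\bigcap_{k>n_0,\,k\ne n}\cI_k$, for every sufficiently large $n\in\cT$.
\end{enumerate}
\end{lemma}

\begin{proof}
All indices $k$ below belong to $\cT$. The claim about boxes holds because each $\psi_k$ is continuous and increasing. The set $\{t:\|\psi_k(t)\|\le\rho\}$ is covered by $O(k)$ intervals of length $O(\rho/k)$, with absolute constants. So the complement of $\cI_k$ has measure $O(k^38^{-k})$, which proves a).

For b), let $\mu>0$ be the measure of $V\cap\bigcap_{k>n_0}\cI_k$. Call $t\in[0,\frac12]$ a \emph{node} if $\psi_n(t)\in\bZ$, and call a triple of nodes a \emph{grid point}. A subinterval of length $\ell$ contains $n\ell+O(1)$ nodes. Say that $k$ \emph{spoils} a node $t$ if
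\[
\|\psi_k(t)\|\le k2^{-k}+2^{-n},
\]
and that $k$ spoils a grid point if it spoils all three coordinates.

\step{1} We treat small indices. An index $k\le\sqrt n$ spoils $O(nk2^{-k}+k)$ nodes. Hence we can fix $k_0>n_0$, independently of $n$, such that the indices $k_0<k\le\sqrt n$ together spoil at most $\frac\mu{20}n^3+O(n^2)$ grid points.

The set $V_0:=V\cap\bigcap_{n_0<k\le k_0}\cI_k$ is a finite union of boxes of measure at least $\mu$. In its interior, choose finitely many disjoint non-degenerate closed boxes whose union $V'$ has measure $\mu'\ge\mu/2$. As $n\to\infty$, the set $V'$ contains $(\mu'+o(1))n^3$ grid points. For large $n$, each side of each of its boxes contains at least $c_0n$ nodes, where $c_0>0$ does not depend on $n$.

\step{2} We treat the indices $\sqrt n<k\le\frac54n$ with $k\ne n$. For large $n$ we have $k2^{-k}+2^{-n}\le n^{-2}$. Suppose that $k$ spoils two nodes $t<t'$, and put $q=\psi_n(t')-\psi_n(t)$. By Cauchy's mean value theorem, $\psi_k(t')-\psi_k(t)=q\theta$, where $\theta$ is a value of $\psi_k'/\psi_n'$. The hypothesis on the derivatives gives $|n\theta-k|\le\frac14$. Since $q\theta$ is within $2n^{-2}$ of an integer $p$, we obtain
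\begin{equation}\label{eq:res}
|k-pn/q|<\tfrac12.
\end{equation}

Let $q(k)$ be the least positive integer $q$ for which \eqref{eq:res} has an integer solution $p$. Then $q(k)\le n$. Also $q(k)\ge2$, because $k$ is not a multiple of $n$. By the previous paragraph, $k$ spoils at most $T/q(k)+1$ out of any $T$ consecutive nodes.

For given $q\le n$, the integer $p$ in \eqref{eq:res} determines $k$. It satisfies $1\le p\le\frac54q+\frac12$ and $p\neq q$. So at most $\frac54q$ indices $k$ have $q(k)=q$. In each box of $V'$, the proportion of grid points spoiled by the indices of this step is therefore at most
\[
\sum_{q=2}^n\frac{5q}4\Big(\frac1q+\frac1{c_0n}\Big)^3.
\]
By dominated convergence, this sum tends to $\frac54\big(\frac{\pi^2}6-1\big)<0.81$.

\step{3} We treat the remaining indices. Since $0.19\mu'>\mu/20$, for large $n$ there is a grid point in $V'$ that is spoiled by no index $k\ne n$ with $k_0<k\le\frac54n$. Consider the cube of side $2^{-n}/n^2$ centred at this point. For large $n$ it lies in $V_0$. On this cube, each $\psi_k(\alpha_j)$ with $k\le\frac54n$ differs from its value at the centre by at most $2^{-n}/n$. So the cube lies in $\cA_n$, and in $\cI_k$ for all $k\ne n$ with $n_0<k\le\frac54n$.

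The cube has measure $8^{-n}n^{-6}$. The complements of the sets $\cI_k$ with $k>\frac54n$ have total measure $O(n^38^{-5n/4})$, which is smaller for large $n$. This proves b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAOW} S.~Akshay, T.~Antonopoulos, J.~Ouaknine, and J.~Worrell, \emph{Reachability problems for Markov chains}, Inform. Process. Lett., 115 (2015), pp.~155--158.

\bibitem{BPS} N.~B\"auerle, M.~Pitera, and \L.~Stettner, \emph{Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control}, preprint, arXiv:2601.06998, 2026.

\bibitem{BieMil} E.~Bierstone and P.~D. Milman, \emph{Semianalytic and subanalytic sets}, Publ. Math. Inst. Hautes \'Etudes Sci., 67 (1988), pp.~5--42.

\bibitem{Bla} D.~Blackwell, \emph{Discrete dynamic programming}, Ann. Math. Statist., 33 (1962), pp.~719--726.

\bibitem{Bos} M.~Boshernitzan, \emph{Universal formulae and universal differential equations}, Ann. of Math. (2), 124 (1986), pp.~273--291.

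\bibitem{ChuSob} K.-J. Chung and M.~J. Sobel, \emph{Discounted MDP's: distribution functions and exponential utility maximization}, SIAM J. Control Optim., 25 (1987), pp.~49--62.

\bibitem{Har} G.~H. Hardy, \emph{On certain oscillating series}, Quart. J. Math., 38 (1907), pp.~269--288.

\bibitem{Jaq73} S.~C. Jaquette, \emph{Markov decision processes with a new optimality criterion: discrete time}, Ann. Statist., 1 (1973), pp.~496--505.

\bibitem{Jaq76} S.~C. Jaquette, \emph{A utility criterion for Markov decision processes}, Management Sci., 23 (1976), pp.~43--49.

\bibitem{Mar} A.~Marthe, S.~Bounan, A.~Garivier, and C.~Vernade, \emph{Efficient risk-sensitive planning via entropic risk measures}, preprint, 2025.

\bibitem{OuaWor} J.~Ouaknine and J.~Worrell, \emph{Positivity problems for low-order linear recurrence sequences}, in Proc. 25th ACM-SIAM Symposium on Discrete Algorithms, 2014, pp.~366--379.

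\bibitem{PitSte} M.~Pitera and \L.~Stettner, \emph{Blackwell optimality in risk-sensitive stochastic control}, in Proc. 11th International Conference on Control, Decision and Information Technologies, 2025; arXiv:2601.13136.

\bibitem{Sma} R.~D. Smallwood, \emph{Optimum policy regions for Markov processes with discounting}, Oper. Res., 14 (1966), pp.~658--669.

\bibitem{Tur} P.~Turakainen, \emph{Generalized automata and stochastic languages}, Proc. Amer. Math. Soc., 21 (1969), pp.~303--309.

\end{thebibliography}
\end{document}
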